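# Many-User Capacity Region of Gaussian Multiple-Access Channels with Energy Harvesting and Message-Dependent Energy Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known capacity formula for the $K$-user Gaussian multiple-access channel (MAC) with energy harvesting and energy cooperation assumes that energy transfers are fixed in advance. Its sum rate grows as $\frac12\log K$. We let the transfers depend on the messages, and let each user observe its incoming energy through an arbitrary memoryless meter, such as its battery level. Buffers are infinite, harvests are independent across users and slots, and a user may send and receive energy simultaneously. Suppose the users fall into a fixed number of classes, each containing at least a constant fraction of them, and every meter has positive capacity. We prove that the capacity region is then the simplex with sum rate $\log\Gamma$, up to $O(\log K/K)$ nats, where $\Gamma=\Theta(K)$ is the value of an explicit concave program. The sum capacity is thus asymptotically twice that of fixed transfers. We also give an outer bound for every network and the exact region for every $K$ when the meters are ideal. For uniformly bounded parameters, transfers between neighbors already produce the doubling.

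**Index Terms**—Multiple-access channel, capacity region, energy harvesting, energy cooperation, conferencing, optimal transport.

## I. Introduction

Sensors that live on harvested energy can balance their supplies by passing energy to one another. This is known as energy cooperation [2], [3]. Dong, Chen and Fan [1] asked for the capacity region of the uplink of such a network, a $K$-user Gaussian MAC with infinite energy buffers. They obtained a union of ordinary Gaussian MAC regions, one for each fixed pattern of transfers. For identical users with gain $h$ and harvesting rate $\bar e$, the resulting sum rate is $\frac12\log(1+Kh^2\bar e)$, the same as without cooperation.

The converse in [1] fixes the transfers beforehand and lets each channel input depend on one message only. However, a user chooses how much energy to send, and the recipient sees its battery rise. The transfers can therefore carry data, and shared data lets the users combine their signals coherently. We ask what the capacity is when codes may exploit this.

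The answer depends on what a user observes. It may, for instance, be unable to separate received energy from its own random harvest. We therefore allow an arbitrary memoryless *meter*, whose capacity at user $k$ is $c_k(a)$ when the mean received energy is $a$. The central quantity is

$$
\Gamma=\max\sum_{k=1}^K h_k\sqrt{p_k\big(1-\mathrm e^{-2c_k(a_k)}\big)} .
$$

The maximum is over mean energy flows, $a_k$ is the energy that user $k$ receives, and $p_k$ is the power it has left for the uplink.

We assume infinite buffers, independent harvests and full-duplex energy transfer. Our main result (Theorem 3) concerns networks with finitely many large classes of users and meters of positive capacity. For these, the whole $K$-dimensional capacity region is the simplex with sum rate $\log\Gamma$, up to a gap $O(\log K/K)$. As an example, take identical users with exponential harvests and transfer efficiency $0.8$, who see only their battery levels. Their sum capacity is

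$$
\tfrac12\log\big(\tfrac9{16}K^2h^2\bar e\big)+O(\log K/K).
$$

Both directions of the proof face an obstacle. With noisy meters, a typical user learns only $O(1)$ nats per slot, while the sum rate is about $\log K$. It cannot learn all the messages, and there is no central processor to compute its signal. The converse, in turn, must cover every interactive protocol among $K$ users over noisy links.

### A. Related Works

Ozel and Ulukus [4] showed that an infinite buffer makes energy harvesting equivalent to an average power constraint. Their save-and-transmit scheme is used in [1] and here. Finite batteries without energy cooperation are treated in [5]. In [2], [3], transfers move energy only, and in [6] data cooperation is a mechanism separate from energy transfer. The idea that exchanged energy can itself carry messages is due to Popovski, Fouladgar and Simeone [7], who studied two-way communication between two nodes.

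For two encoders with noiseless conferencing links, the capacity region was found by Willems [8], and in the Gaussian case by Bross, Lapidoth and Wigger [9]. Cooperation among $K$ encoders through a central facilitator is studied in [10].

The closest result we know is that of Saeedi Bidokhti, Kramer and Shamai [11]. There, a processor that knows the message feeds identical relays over noiseless links of rate $C$. The factor $1-\mathrm e^{-2C}$ already follows from their achievable rate as the number of relays grows. Their converse matches that rate on an interval of $C$ whose lower end tends to half a bit. In our problem the messages are distributed, the links are noisy and paid for from the transmit energy, and the link rates may be unequal and arbitrarily small.

We borrow two further tools. The first is a dimensional form of Talagrand's transport inequality, for which see Bai, Wu and Özgür [12], who apply optimal transport to the relay channel. The second is greedy successive approximation, as used for lossy compression in [13].

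*Notation*: $\Phi=\{1,\dots,K\}$ and $\boldsymbol R(S)=\sum_{k\in S}R_k$. Logarithms are natural, and $\mathsf h$ denotes differential entropy. We write $g(r)=1-\mathrm e^{-2r}$, with $g(\infty)=1$, and

$$
\Delta(x)=\{\boldsymbol R\in\mathbb R_+^K:\boldsymbol R(\Phi)\le x\}.
$$

## II. System Model

### A. Energy Harvesting Model

There are $K\ge2$ users, and a slot is one channel use. The receiver observes

$$
Y(i)=\sum_{k=1}^K h_kX_k(i)+Z(i),
$$

where $h_k>0$ and the $Z(i)$ are i.i.d. standard Gaussian. The local randomness of user $k$ in slot $i$ is denoted by $\xi_k(i)$. It consists of the harvest $e_k(i)\ge0$ and any measurement noise. We assume the following throughout.

- **A1** Buffers are infinite and initially empty.
- **A2** The $\xi_k(i)$ are i.i.d. in $i$, independent across users, and independent of the messages and the channel noise.
- **A3** $\bar e_k=\mathbb E[e_k(i)]$ is positive and finite.

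### B. Energy Cooperation Model

In slot $i$, user $j$ sends energy $\delta_{jk}(i)\ge0$ to each user $k\ne j$, with efficiency $\alpha_{jk}\in(0,1)$. A user may send and receive energy in the same slot. User $k$ receives

$$
A_k(i)=\sum_{j\neq k}\alpha_{jk}\delta_{jk}(i)
$$

and observes a reading $V_k(i)=\varphi_k(A_k(i),\xi_k(i))$. The measurable map $\varphi_k$ is its *meter*. Three examples are:

- the *ideal meter* $V=(e,A)$, for a user who tracks both its harvest and its battery;
- the *battery meter* $V=e+A$, for a user who tracks only its battery;
- the *blind meter* $V=e$.

Noisy and quantized readings are also allowed. For $a>0$, let

$$
c_k(a)=\sup\{I(A;\varphi_k(A,\xi_k)):A\ge0,\ \mathbb E A\le a\}\in[0,\infty],
$$

with $A$ independent of $\xi_k$. This is the capacity-cost function of the meter [14]. It is nondecreasing and concave, and it is either finite for all $a>0$ or infinite for all $a>0$. We set $c_k(0)=\lim_{a\downarrow0}c_k(a)$, so that $g(c_k(a))$ is continuous and concave on $[0,\infty)$.

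### C. Codes

User $k$ has a uniform message $W_k$ of $nR_k$ nats, and the messages are independent. In slot $i\le n$, the user chooses $X_k(i)$ and all $\delta_{kj}(i)$ as functions of $W_k$ and its past readings $V_k^{i-1}$. Energy causality requires that, for all $k$ and $i$,

$$
\sum_{t\le i}\Big(X_k(t)^2+\sum_j\delta_{kj}(t)\Big)\le\sum_{t<i}\big(e_k(t)+A_k(t)\big). \tag{1}
$$

An error occurs if some message is decoded incorrectly or, as in the analyses of [1], [4], if (1) fails. The capacity region $\mathcal C$ is the closure of the set of rate vectors attainable with vanishing error probability.

A user who knows its battery level can fall silent instead of violating (1). For ideal and battery meters, $\mathcal C$ is therefore unchanged if (1) must hold surely.

### D. Energy Flows

A *flow* is a nonnegative matrix $d=[d_{jk}]$ with zero diagonal. It determines

$$
a_k(d)=\sum_j\alpha_{jk}d_{jk},\qquad p_k(d)=\bar e_k+a_k(d)-\sum_jd_{kj}.
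$$

Let $\mathcal F$ be the set of flows with $p_k(d)\ge0$ for all $k$. It is convex, and it is compact because all $\alpha_{jk}<1$. Define

$$
P=\max_{d\in\mathcal F}\sum_kh_k^2p_k,\qquad 
\Gamma=\max_{d\in\mathcal F}\sum_kh_k\sqrt{p_k\,g(c_k(a_k))}. \tag{2}
$$

The sum capacity with fixed transfers, found in [1], is $\frac12\log(1+P)$. The objective defining $\Gamma$ is concave, since each term is a geometric mean of nonnegative concave functions.

Every $d\in\mathcal F$ satisfies $\sum_kp_k\le\sum_k\bar e_k$, and hence

$$
\sum_kh_k\sqrt{p_k}\le\Big(\sum_kh_k^2\sum_k\bar e_k\Big)^{1/2}. \tag{3}
$$

We will also use a *reference flow* $d^\circ$, in which each user divides $\varepsilon_0=\frac12\min_k\bar e_k$ equally among the others. With $a^\circ=\alpha_{\min}\varepsilon_0$, it satisfies $p_k(d^\circ)\ge\varepsilon_0$ and $a_k(d^\circ)\ge a^\circ$.

## III. The Capacity Regions

We first give results for every $K$, and then determine the region of large networks.

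### A. Arbitrary Networks

**Theorem 1.** For every achievable $\boldsymbol R$, there are $\rho\ge\boldsymbol R(\Phi)$, a flow $d\in\mathcal F$, and numbers $s_k\ge0$ with $\sum_ks_k\le\rho$, such that

$$
\mathrm e^{\rho}\le1+\sum_kh_k\sqrt{p_k\,g\big(c_k(a_k)+s_k\big)}. \tag{4}
$$

Consequently, every $\boldsymbol R\in\mathcal C$ satisfies

$$
\mathrm e^{\boldsymbol R(\Phi)}\le1+\Gamma+\sqrt{2P\,\boldsymbol R(\Phi)}. \tag{5}
$$

*Proof:* See Appendix A.

In (4), $c_k(a_k)$ bounds what user $k$ learns about the channel output from the others. The term $s_k$ is what it knows through its own message and local randomness. All users together share a single budget $\rho$ for the latter, however they interact.

**Theorem 2.** Suppose $c_k\equiv\infty$ for all $k$, as is the case for ideal meters. Then

$$
\mathcal C=\Delta\big(\tfrac12\log(1+\Gamma^2)\big),\qquad \Gamma=\max_{d\in\mathcal F}\sum_kh_k\sqrt{p_k}.
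$$

*Proof:* See Appendix B.

For identical users, this sum capacity is $\frac12\log(1+K^2h^2\bar e)$. Theorem 2 is elementary, and it relies on readings of infinite precision. The next results show that the $K^2$ gain does not.

### B. Large Networks with Noisy Meters

In an *$m$-class network*, the users are partitioned into classes of sizes $K_1,\dots,K_m$. The gain, the meter and the law of $\xi_k$ depend only on the class of $k$. The efficiency $\alpha_{jk}$ depends only on the classes of $j$ and $k$.

**Theorem 3.** Fix $\lambda>0$ and the parameters of $m$ classes, and suppose every meter has $c_k(1)>0$. There are constants $C_0$ and $K_0$ such that, whenever $K\ge K_0$ and all $K_u\ge\lambda K$,

$$
\Delta\Big(\log\Gamma-C_0\frac{\log K}{K}\Big)\subseteq\mathcal C\subseteq\Delta\Big(\log\Gamma+C_0\frac{\log K}{K}\Big).
$$

Moreover, $\Gamma=\Theta(K)$.

*Proof:* See Appendix C.

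By concavity, an optimal flow in (2) may be taken symmetric within classes. So $\Gamma/K$ is the value of a concave program in $m^2$ variables, and it depends on the class sizes only through the fractions $K_u/K$.

In the coding scheme, the users take turns acting as a central processor. Each user learns all the messages for a fraction $O(1/K)$ of the blocks, which costs it only $O(\log K/K)$ nats per slot. For those blocks, it computes a coarse signal for every user and sends it on the energy that it supplies to that user. The signals are chosen in sequence, each correcting the error left by the previous ones. Their sum then reproduces a codeword of amplitude about $\Gamma$ with an error far below the noise.

The exact constant in Theorem 3 uses transfers between many pairs of users. The doubling needs neither these nor the class structure.

**Theorem 4.** Suppose $h_k$ and $\bar e_k$ lie in fixed compact subintervals of $(0,\infty)$, and that $c_k(1)\ge\kappa_0>0$ and $\alpha_{k,k+1}\ge\alpha_0>0$, uniformly in $k$ and $K$. Then the sum capacity is $\log K+O(1)$. A sum rate of $\log K-O(1)$ is achievable using only the transfers $k\to k+1$.

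*Proof:* See Appendix D.

Under these hypotheses, fixed transfers give $\frac12\log K+O(1)$.

**Remark 1.** With blind meters, the channel inputs are independent. The energy balance (6) below and the usual MAC converse then give the fixed-transfer region of [1].

**Remark 2.** Our proofs also apply to the classical $K$-user Gaussian MAC with conferencing encoders. Suppose the gains are one, each user has power $q$, and each may receive a total of $C$ nats per channel use, where $q,C>0$ are fixed. Then the region is a simplex with sum rate $\frac12\log\big(K^2q(1-\mathrm e^{-2C})\big)$, up to $O(\log K/K)$. Indeed, (7) holds with $C$ in place of $c_k(a_k)$ and $ns_k=I(W_k;\boldsymbol Y)$, so concavity gives $\mathrm e^\rho\le1+K\sqrt{q\,g(C+\rho/K)}$. The scheme of Appendix C works with any $r_k<C-\boldsymbol R(\Phi)/K$.

## IV. Numerical Example

For identical users with efficiency $\alpha$, a symmetric flow gives $p=\bar e-(1/\alpha-1)a$. Thus

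$$
\Gamma^2=K^2h^2\max_{a\ge0}\big(\bar e-(1/\alpha-1)a\big)\,g(c(a)).
$$

Let the harvests be exponential, and let the users have battery meters. Each meter is then an additive exponential noise channel, so $c(a)=\log(1+a/\bar e)$ [15]. Putting $y=1+a/\bar e$ and differentiating gives

$$
\frac{\Gamma^2}{K^2h^2\bar e}=\frac{(1-\alpha)(y^2-1)^2}{2\alpha y},\qquad\text{where}\quad y^3+y=\frac2{1-\alpha}.
$$

This ratio is the fraction of the ideal beamforming gain attained by the best codes as $K\to\infty$.

| $\alpha$ | Received energy $a/\bar e$ | Uplink power $p/\bar e$ | $\Gamma^2/(K^2h^2\bar e)$ |
|---|---|---|---|
| 0.2 | 0.115 | 0.541 | 0.106 |
| 0.5 | 0.379 | 0.621 | 0.294 |
| 0.8 | 1 | 3/4 | 9/16 |
| 0.95 | 2.32 | 0.878 | 0.798 |

At $\alpha=0.8$, each user sends $1.25\bar e$ per slot, which is more than it harvests. It gets back $\bar e$, together with one bit. With fixed transfers, such circulation of energy would be pure waste.

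## V. Conclusion

When users can observe the energy they receive, energy cooperation also provides data cooperation. For networks with finitely many large classes and meters of positive capacity, we determined the capacity region up to a vanishing gap. Its sum rate is asymptotically twice that of fixed transfers.

Our bounds do not determine the exact region for a fixed $K$ with noisy meters. Finite buffers, half-duplex energy transfer, and the additive constant in Theorem 4 also remain open.

## Appendix A: Proof of Theorem 1

Take a sequence of codes of rate $\boldsymbol R$ with vanishing error probability. The vectors $\boldsymbol X_k,\boldsymbol Y,\boldsymbol Z$ have length $n$.

### A. Energy Balance

Let $\mathcal G$ be the event that no error occurs and the total harvest is at most $n(1+\sum_k\bar e_k)$. Then $\Pr(\mathcal G)\to1$. Summing (1) over $k$ shows that, on $\mathcal G$, the total energy spent on signals and transfers is at most $nM$, where

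$$
M=\frac{1+\sum_k\bar e_k}{1-\alpha_{\max}}.
$$

Modify the code so that a user stops permanently when its next action would raise its own spending above $nM$. Nothing changes on $\mathcal G$, so the error probability still vanishes. From now on we use the modified code.

Set $q_k=\frac1n\mathbb E\|\boldsymbol X_k\|^2$ and $d_{jk}=\frac1n\sum_i\mathbb E\,\delta_{jk}(i)$. Using (1) on $\mathcal G$ and the spending cap outside it, we get

$$
q_k\le p_k(d)+M\Pr(\mathcal G^c). \tag{6}
$$

### B. What a User Knows About the Output

Let $H_i$ consist of all messages and all local randomness up to slot $i$. The inputs are functions of $H_n$, so

$$
\rho:=\tfrac1nI(H_n;\boldsymbol Y)=\tfrac1n\big(\mathsf h(\boldsymbol Y)-\mathsf h(\boldsymbol Z)\big).
$$

The spending cap bounds $\rho$ uniformly in $n$, and Fano's inequality gives $\rho\ge\boldsymbol R(\Phi)-o(1)$. Define

$$
ns_k=I(W_k;\boldsymbol Y)+\sum_{i=1}^nI(\xi_k(i);\boldsymbol Y\mid H_{i-1}).
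$$

For independent $U_1,\dots,U_K$, we have $\sum_kI(U_k;\boldsymbol Y)\le I(U_1,\dots,U_K;\boldsymbol Y)$. Apply this to the messages, and to $\xi_1(i),\dots,\xi_K(i)$ conditionally on $H_{i-1}$. The chain rule then yields $\sum_ks_k\le\rho$.

The variables $W_k$, $V_k^{i-1}$ and $A_k(i)$ are functions of $H_{i-1}$, while $\xi_k(i)$ is independent of $H_{i-1}$. Therefore

$$
\begin{aligned}
I(V_k(i);\boldsymbol Y\mid W_k,V_k^{i-1})
&\le I(V_k(i);\boldsymbol Y,H_{i-1})\\
&=I(V_k(i);A_k(i))+I(V_k(i);\boldsymbol Y\mid H_{i-1})\\
&\le c_k(\mathbb EA_k(i))+I(\xi_k(i);\boldsymbol Y\mid H_{i-1}).
\end{aligned}
$$

Sum over $i$, add $I(W_k;\boldsymbol Y)$, and use the concavity of $c_k$. This gives

$$
I(\boldsymbol X_k;\boldsymbol Y)\le I(W_k,V_k^n;\boldsymbol Y)\le n\big(c_k(a_k)+s_k\big). \tag{7}
$$

### C. A Gaussian Test Vector

We construct a standard Gaussian vector $\boldsymbol G$ that is a function of $\boldsymbol Y$ and satisfies

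$$
\mathbb E\langle\boldsymbol G,\boldsymbol Y\rangle\ge n\mathrm e^\rho. \tag{8}
$$

This is the transport inequality of [12, Theorem 2.1], and we include its short proof.

Given $Y^{i-1}=y$, the variable $Y(i)$ is a bounded variable plus independent Gaussian noise. It therefore has a smooth positive density and finite entropy. Let $\psi_y$ be the increasing map that carries $\mathcal N(0,1)$ to this conditional law, and put $G_i=\psi_y^{-1}(Y(i))$. Then $G_i$ is standard Gaussian and independent of $Y^{i-1}$, so $\boldsymbol G\sim\mathcal N(0,I_n)$.

Gaussian integration by parts and Jensen's inequality give

$$
\begin{aligned}
\mathbb E[G_iY(i)\mid Y^{i-1}=y]&=\mathbb E\,\psi_y'(G_i)\ge\exp\mathbb E\log\psi_y'(G_i)\\
&=\exp\big(\mathsf h(Y(i)\mid Y^{i-1}=y)-\mathsf h(G_i)\big).
\end{aligned}
$$

Averaging over $y$ and $i$, and applying Jensen's inequality again, proves (8).

Put $r_k=c_k(a_k)+s_k$. Since $\boldsymbol G$ is a function of $\boldsymbol Y$, (7) implies $I(\boldsymbol G;\boldsymbol X_k)\le nr_k$. The Gaussian rate-distortion bound [14] gives $\mathbb E\|\boldsymbol G-t\boldsymbol X_k\|^2\ge n\mathrm e^{-2r_k}$ for every real $t$. Minimizing over $t$, we obtain

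$$
\mathbb E\langle\boldsymbol G,\boldsymbol X_k\rangle\le n\sqrt{q_k\,g(r_k)}.
$$

Also, $\mathbb E\langle\boldsymbol G,\boldsymbol Z\rangle\le n$ by Cauchy–Schwarz. Substituting $\boldsymbol Y=\sum_kh_k\boldsymbol X_k+\boldsymbol Z$ in (8) gives

$$
\mathrm e^\rho\le1+\sum_kh_k\sqrt{q_k\,g(c_k(a_k)+s_k)}.
$$

Now let $n\to\infty$ along a subsequence on which $\rho$, $d$, $q_k$ and $s_k$ converge. By (6), the limiting flow lies in $\mathcal F$ and $q_k\le p_k$. Continuity gives (4).

For (5), use $g(c+s)\le g(c)+2s$ and Cauchy–Schwarz in (4) to get $\mathrm e^\rho-\sqrt{2P\rho}\le1+\Gamma$. The function $x\mapsto\mathrm e^x-\sqrt{2Px}$ is convex and equals $1$ at $x=0$. The same bound therefore holds at $\boldsymbol R(\Phi)\in[0,\rho]$, and it extends to $\mathcal C$ by closure. ∎

## Appendix B: Proof of Theorem 2

We first turn energy flows into data links. This step is shared by all our achievability proofs.

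A *link* from $j$ to $k$ has a time share $\tau>0$, an energy level $\nu>0$, and a finite rate $r<\tau c_k(\nu)$. A flow $d$ *supports* a finite family of links if:

- the shares of the links entering each user sum to at most $1$;
- for each pair $(j,k)$, the products $\tau\nu$ over the links from $j$ to $k$ sum to at most $\alpha_{jk}d_{jk}$.

**Lemma 1.** Let $d$ support a family of links, and let $0\le q_k<p_k(d)$ for all $k$. Consider the following auxiliary system with block length $N$. The users first communicate for a fixed number of rounds. Each link is used in one round, and a link of rate $r$ carries $Nr+o(N)$ nats without error. User $k$ then sends a signal of energy at most $Nq_k$ over the MAC. Every rate vector achievable in this system belongs to $\mathcal C$.

*Proof:* Divide time into frames of $N$ slots. For each $k$, divide the first $N-1$ slots of a frame among the links entering $k$, according to their shares. During the slots of a link, only its sender transfers energy to $k$.

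The link is then a memoryless channel with capacity-cost function $c_k$. By the coding theorem with an input cost [14], it carries its data with vanishing maximal error probability, using codewords of received energy at most $N\tau\nu$. In the last slot of the frame, user $j$ tops up its transfer to $k$ to exactly $Nd_{jk}$.

If there are $D$ rounds, pipeline $B$ independent batches of messages over $B+D$ such frames. Each batch performs one round per frame and then uses the MAC for one frame. Thus each link, and the MAC, serves at most one batch in any frame.

In a frame, user $k$ spends at most $N\sigma_k$, where $\sigma_k=q_k+\sum_jd_{kj}<\bar e_k+a_k$. By the law of large numbers, its income in each of these frames exceeds $N\sigma_k$ with probability tending to one. Precede the scheme with $B_0$ silent frames, where $B_0\bar e_k>\sigma_k$ for all $k$. With probability tending to one, every active frame then begins with at least $N\sigma_k$ in buffer $k$, and (1) holds.

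The rates are reduced by the factor $B/(B+D+B_0)$. Let $N\to\infty$ and then $B\to\infty$. ∎

*Achievability of Theorem 2.* Mix an optimal flow with a small positive weight of $d^\circ$. The result has $d_{jk}>0$ for all $j\ne k$ and $p_k>0$ for all $k$. Since $c_k\equiv\infty$, it supports links of arbitrarily large rate between all pairs.

All users can therefore learn all messages in one round. They send a common unit-power codeword, scaled by $\sqrt{q_k}$ at user $k$. This achieves every sum rate below $\frac12\log\big(1+(\sum_kh_k\sqrt{q_k})^2\big)$, divided arbitrarily among the users. Let $q_k\uparrow p_k$, and let the mixing weight tend to zero.

*Converse of Theorem 2.* In the notation of Appendix A, Minkowski's inequality gives

$$
\tfrac1n\mathbb E\Big\|\sum_kh_k\boldsymbol X_k\Big\|^2\le\Big(\sum_kh_k\sqrt{q_k}\Big)^2.
$$

By (6), the right side is at most $\Gamma^2$ in the limit. The Gaussian maximum entropy bound gives $\boldsymbol R(\Phi)\le\frac12\log(1+\Gamma^2)$. ∎

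## Appendix C: Proof of Theorem 3

Throughout, $K$ is large, and implied constants depend only on $\lambda$ and the class parameters.

Let $\kappa=\min\{1,\min_kc_k(a^\circ)\}$. This is a positive constant, because $c_k(a)\ge\min\{a,1\}c_k(1)$. The reference flow gives $\Gamma\ge Kh_{\min}\sqrt{\varepsilon_0g(\kappa)}$, and (3) gives $\Gamma=O(K)$. Hence $\Gamma=\Theta(K)$.

### A. Capacity Region Outer Bound

Take $\rho$, $d$ and $s$ from Theorem 1. The right side of (4) is concave in $(d,s)$ and invariant under permutations within classes. After averaging over these permutations, we may assume that $s_k\le\rho/(\lambda K)$ for all $k$.

By (3) and (4), $\rho=O(\log K)$. Put

$$
\eta=\frac{\rho}{\kappa\lambda K}=O\Big(\frac{\log K}K\Big),\qquad d'=(1-\eta)d+\eta d^\circ .
$$

Then $p_k(d')\ge(1-\eta)p_k(d)$. By concavity,

$$
c_k(a_k(d'))\ge(1-\eta)c_k(a_k(d))+\eta\kappa\ge(1-\eta)\big(c_k(a_k(d))+s_k\big).
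$$

Also, $g((1-\eta)x)\ge(1-\eta)g(x)$. Evaluating (2) at $d'$ and comparing with (4) therefore gives $\Gamma\ge(1-\eta)(\mathrm e^\rho-1)$. It follows that

$$
\boldsymbol R(\Phi)\le\rho\le\log\Big(1+\frac{\Gamma}{1-\eta}\Big)=\log\Gamma+O\Big(\frac{\log K}K\Big).
$$

### B. Building a Codeword from Coarse Signals

**Lemma 2.** Fix $b,\gamma>0$, and let $K$ be large in terms of them. Suppose that $0\le b_k\le b$, $0<r_k<\infty$ and $0<\omega_k<\sqrt{g(r_k)}$, and that

$$
\Gamma':=\sum_k\omega_kb_k\ge\gamma K .
$$

Then there is $t\ge\Gamma'-O(\log K)$, with implied constant depending only on $b$ and $\gamma$, such that for all large $n$ there are sets $\mathcal X_k\subset\mathbb R^n$ with these properties:

1. $|\mathcal X_k|\le\mathrm e^{nr_k}$, and every element of $\mathcal X_k$ has norm at most $b_k\sqrt n$.
2. Every vector of norm at most $t\sqrt n$ lies within distance $\sqrt n/K$ of $\mathcal X_1+\dots+\mathcal X_K$.

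*Proof:* For a fixed angle $\vartheta\in(0,\pi/2)$, the unit sphere of $\mathbb R^n$ can be covered by $\exp(-n\log\sin\vartheta+o(n))$ caps of half-angle $\vartheta$ [16]. Take $\cos\vartheta=\omega_k$, so that $-\log\sin\vartheta<r_k$. For large $n$, this gives a set $\mathcal U_k$ of at most $\mathrm e^{nr_k}$ unit vectors such that every $\boldsymbol z$ satisfies $\langle\boldsymbol z,\boldsymbol u\rangle\ge\omega_k\|\boldsymbol z\|$ for some $\boldsymbol u\in\mathcal U_k$.

Order the users by decreasing $\omega_kb_k$. Set $t_0=1/K$ and

$$
\beta_k=\min\Big\{b_k,\frac{\omega_kt_{k-1}}2\Big\},\qquad
t_k=t_{k-1}+\omega_k\beta_k-\frac{\beta_k^2}{t_{k-1}}.
$$

Let $\mathcal X_k=\beta_k\sqrt n\,\mathcal U_k$ and $t=t_K$. Property 1 is immediate.

For property 2, suppose $\|\boldsymbol z\|\le t_k$. Some $\boldsymbol u\in\mathcal U_k$ gives

$$
\|\boldsymbol z-\beta_k\boldsymbol u\|^2\le\|\boldsymbol z\|^2-2\omega_k\beta_k\|\boldsymbol z\|+\beta_k^2 .
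$$

The right side is convex in $\|\boldsymbol z\|$. At $\|\boldsymbol z\|=0$ it equals $\beta_k^2\le t_{k-1}^2$. At $\|\boldsymbol z\|=t_k$ it is at most

$$
(t_k-\omega_k\beta_k)^2+\beta_k^2=t_{k-1}^2-\beta_k^2+\frac{\beta_k^4}{t_{k-1}^2}\le t_{k-1}^2 .
$$

So user $k$ can reduce any residual of norm at most $t_k$ to one of norm at most $t_{k-1}$. Applying this for $k=K,\dots,1$ and scaling by $\sqrt n$ proves property 2.

It remains to bound $t_K$ from below. The choice $\beta_k$ maximizes $\omega_k\beta-\beta^2/t_{k-1}$ over $\beta\in[0,b_k]$. Comparing with $\beta=0$ and $\beta=b_k$ shows that

$$
\omega_kb_k-(t_k-t_{k-1})\le\min\{b,\;b^2/t_{k-1}\}. \tag{9}
$$

We also have $t_k-t_{k-1}\ge\omega_k\beta_k/2\ge0$.

Since $\Gamma'\ge\gamma K$, the first $J=\lceil\gamma K/(2b)\rceil$ users satisfy $\omega_kb_k\ge\gamma/2$, and hence $\omega_k\ge\gamma/(2b)$. For these users,

$$
t_k-t_{k-1}\ge\varepsilon\min\{1,t_{k-1}\},\qquad\varepsilon=\min\Big\{\frac\gamma4,\frac{\gamma^2}{16b^2}\Big\}.
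$$

Thus $t_{k_0}\ge1$ for some $k_0=O(\log K)$, and $t_k\ge1+\varepsilon(\min\{k,J\}-k_0)$ for all $k\ge k_0$.

Now sum (9). The first $k_0$ terms contribute $O(\log K)$. The terms with $k_0<k\le J$ are bounded by a harmonic sum and contribute $O(\log K)$. Each remaining term is $O(1/K)$. Hence $t_K\ge\Gamma'-O(\log K)$. ∎

### C. Achievability

Fix $\boldsymbol R$ with $\boldsymbol R(\Phi)\le\log\Gamma$, so that $\boldsymbol R(\Phi)\le2\log K$. Now let $\eta=C_1\log K/K$, where the constant $C_1$ is fixed in steps 2 and 3.

Let $d^*$ be a maximizer for $\Gamma$ that is symmetric within classes, and put $d'=(1-\eta)d^*+\eta d^\circ$. Write $a_k'=a_k(d')>0$ and $p_k'=p_k(d')$. By concavity, the objective in (2) at $d'$ is at least $(1-\eta)\Gamma$. By symmetry, $p_k'\le\sum_j\bar e_j/(\lambda K)=O(1)$.

Choose finite $r_k>0$ such that

$$
r_k<(1-\eta)c_k(a_k'),\qquad g(r_k)\ge(1-2\eta)\,g(c_k(a_k')).
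$$

This is possible because $c_k(a_k')>0$ and $g((1-\eta)x)\ge(1-\eta)g(x)$.

**1) Distribution links.** Let $\theta_{jk}=\alpha_{jk}d'_{jk}/a_k'$, so that $\sum_j\theta_{jk}=1$. Whenever $\theta_{jk}>0$, create a link from $j$ to $k$ with share $(1-\eta)\theta_{jk}$, level $a_k'$ and rate $\theta_{jk}r_k$. The flow $(1-\eta)d'$ supports these links. They leave a share $\eta$ of every meter free.

**2) Collection links.** For each $j$ with $R_j>0$, and each $k\ne j$ in class $v$, create a link from $j$ to $k$ with share $2R_j/(\kappa K_v)$, level $a^\circ$ and rate $R_j/K_v$. At any user, these shares total at most $2\boldsymbol R(\Phi)/(\kappa\lambda K)$. This is at most $\eta$ if $C_1$ is large enough.

**3) Energy.** The flow needed for the collection links costs user $j$ at most

$$
\chi_j=\frac{2mR_ja^\circ}{\kappa\,\alpha_{\min}}
$$

per slot. To refund this, let every other user send $j$ an additional $\chi_j/(\alpha_{\min}(K-1))$ per slot. Since $\sum_j\chi_j=O(\log K)$, each user $k$ pays $O(\log K/K)$ in refunds. This is less than $\eta\bar e_k$ if $C_1$ is large enough.

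Let $d$ be the sum of $(1-\eta)d'$, the collection flow and the refunds. It supports all the links. Since $p_k((1-\eta)d')=(1-\eta)p_k'+\eta\bar e_k$, we have

$$
p_k(d)>q_k:=(1-\eta)p_k' .
$$

By Lemma 1, it now suffices to construct a two-round code for the auxiliary system.

**4) Codebooks.** Set $b_k=h_k\sqrt{q_k}=O(1)$ and $\omega_k=(1-\eta)\sqrt{g(r_k)}$. Then

$$
\sum_k\omega_kb_k\ge(1-5\eta)\Gamma=\Gamma-O(\log K).
$$

Lemma 2 provides sets $\mathcal X_k$ and a radius $t\ge\Gamma-O(\log K)$.

A block has $n$ slots and carries a message tuple $w$, with $nR_j$ nats from user $j$. For each $w$, draw a target $\boldsymbol s(w)$ independently and uniformly from the ball of radius $t\sqrt n$. By a fixed rule depending only on that target, select $\boldsymbol x_k(w)\in\mathcal X_k$ such that

$$
\Big\|\sum_k\boldsymbol x_k(w)-\boldsymbol s(w)\Big\|\le\frac{\sqrt n}K .
$$

**5) Protocol.** Use $L=\prod_uK_u$ blocks, so that $N=nL$. Assign to each block one *coordinator* from each class, in such a way that every user of class $u$ coordinates $L/K_u$ blocks.

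In the first round, each user sends its message for each block to the coordinators of that block. From user $j$ to a user of class $v$, this amounts to $NR_j/K_v$ nats, which the collection link carries. The coordinators of a block now know $w$ and can compute every $\boldsymbol x_k(w)$.

For a user $k$ in class $v$, let $\Theta_{uv}$ be the sum of $\theta_{jk}$ over the users $j$ of class $u$. Then $\sum_u\Theta_{uv}=1$. By symmetry, every $j\ne k$ in class $u$ satisfies

$$
\theta_{jk}\ge\Theta_{uv}/K_u .
$$

The index of $\boldsymbol x_k(w)$ in $\mathcal X_k$ has at most $nr_k$ nats. Split it into $m$ pieces, where piece $u$ has $n\Theta_{uv}r_k+O(1)$ nats and is empty if $\Theta_{uv}=0$.

In the second round, the coordinator from class $u$ sends piece $u$ to user $k$, unless that coordinator is $k$ itself. The total load from $j$ to $k$ is at most

$$
\frac L{K_u}\,n\Theta_{uv}r_k+O(L)\le N\theta_{jk}r_k+o(N),
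$$

which the distribution link carries. In each block, user $k$ then transmits $\boldsymbol x_k(w)/h_k$, whose energy is at most $nq_k$.

**6) Decoding.** In each block, the receiver looks for a unique target within distance $(1+2/K)\sqrt n$ of its observation. Let $n\to\infty$ with $K$ fixed. The noise has norm at most $(1+1/K)\sqrt n$ with probability tending to one, and in that case the correct target qualifies.

Every other target is independent of the observation. By comparison of volumes, it qualifies with probability at most $((1+2/K)/t)^n$. The error probability, averaged over the targets, therefore vanishes if

$$
\boldsymbol R(\Phi)<\log t-\log(1+2/K).
$$

Some deterministic choice of targets does at least as well, and the number of blocks $L$ does not grow with $n$. The right side above is at least $\log\Gamma-O(\log K/K)$, with a constant independent of $\boldsymbol R$. Together with the outer bound, this proves Theorem 3. ∎

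## Appendix D: Proof of Theorem 4

By (3) and (4), every achievable sum rate is at most $\log K+O(1)$.

For achievability, let $h_0$ and $e_0$ be the assumed lower bounds on the gains and harvesting rates. Set $d_{k,k+1}=e_0/2$, and set all other entries of $d$ to zero. Then $p_k(d)>q:=e_0/4$ for all $k$. This flow supports links $k\to k+1$ with share $1$, level $\alpha_0e_0/2$ and rate

$$
r=\tfrac12\kappa_0\min\{1,\alpha_0e_0/2\}.
$$

Put $b=h_0\sqrt q$, and let $Q_\ell=\mathrm e^{2r\ell}-\mathrm e^{2r(\ell-1)}$ for $\ell=1,\dots,J$. Form $J$ disjoint groups of consecutive users, where group $\ell$ has $\lceil\sqrt{Q_\ell}/b\rceil$ members. The first user of each group has a message of rate just below $r$, which is forwarded along the group, one hop per round.

All members of group $\ell$ then send the same codeword. Each can contribute a received amplitude $b$, so together they can produce received power $Q_\ell$. The groups thus form an ordinary $J$-user Gaussian MAC. Successive decoding in the order $\ell=J,\dots,1$ gives each group any rate below

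$$
\frac12\log\Big(1+\frac{Q_\ell}{1+\sum_{i<\ell}Q_i}\Big)=r .
$$

By Lemma 1, the sum capacity is at least $rJ$. The number of users required is at most

$$
J+\frac{\mathrm e^{rJ}}{b(1-\mathrm e^{-r})}=O(\mathrm e^{rJ}).
$$

We may therefore choose $J$ with $rJ\ge\log K-O(1)$. ∎
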